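\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Local polynomial estimation of time-varying parameters\\ without local stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference on time-varying parameters in nonlinear models rests on the assumption that the data are locally stationary. We show that this assumption can be dropped. If the score at the true parameter is a martingale difference, the ordinary local polynomial estimator has its usual normal limit, variance and leading bias at almost every date and bandwidth at which the recent data are regular and identify the parameter. No stationarity, ergodicity, mixing or stability is imposed, and covariates may react to past outcomes in any way. The result is a finite-sample inequality: the squared distance to normality, integrated over dates and log-bandwidths, is bounded by a constant that depends neither on the sample size nor on the law of the data. The square is the best possible power, and both the exceptional dates and the exceptional bandwidths are unavoidable. An observable criterion always locates a good bandwidth, at which the realised share of dates covered by the standard confidence intervals converges to the nominal level. We apply the results to threshold, ARCH and Poisson autoregressions with unrestricted covariates, and to Poisson autoregressions with slowly decaying memory.
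\end{abstract}

\section{Introduction}

Researchers let parameters vary over time because they doubt that their data are stable. The theory that supports the resulting confidence intervals nevertheless assumes a good deal of stability. Following Dahlhaus (1997), it requires the outcomes and all covariates to be close, around each date, to a stationary and ergodic process. This is the setting of Dahlhaus et al.\ (2019), Truquet (2019), Bardet et al.\ (2022) and Karmakar et al.\ (2022). The assumption is usually verified through a contraction condition on the joint dynamics, so it also restricts variables that the researcher has no wish to model.

Our starting point is Kristensen and Lee (2019), henceforth KL. They obtain the normal limit and the leading bias of local polynomial extremum estimators, allowing for discrete data and non-concave objectives. Their main device is to centre the analysis at the score evaluated along the true parameter path, which is a martingale difference. Local stationarity remains their principal assumption. They verify it for contracting Markov models whose covariates receive no feedback from the outcome. They leave its verification for infinite memory models open, and their definition excludes slowly decaying memory.

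We show that the conclusions of KL hold, at almost every date and bandwidth, with nothing in the place of local stationarity. Let $\rho(u,b)$ be the distance between the normal law and the law of the centred and studentised estimator at date $u$ with bandwidth $b$. Informally, our main theorem says that
\begin{equation}\label{eq:informal}
\int_{1/n}^{1}\int_0^1\rho(u,b)^2\,du\,\frac{db}{b}\le C .
\end{equation}
Here we count the pairs $(u,b)$ for which the data just before the estimation window have bounded moments and identify the parameter. The measure in (\ref{eq:informal}) has mass $\log n$, whereas $C$ depends neither on $n$ nor on the process. Thus a process can spoil only a bounded number of the roughly $\log_2 n$ octaves of bandwidths. The estimator and its standard errors are the ones already in use.

Two further results complete the picture. First, good bandwidths can be recognised from the data. We give a criterion whose minimum tends to zero along every sequence of samples, and show that any data-driven undersmoothing bandwidth at which it is small delivers the nominal coverage across dates. Second, (\ref{eq:informal}) cannot be improved. Any given bandwidth fails at all dates for some process, and there is a process for which all bandwidths fail at the last date. Over a range of $L$ octaves, the worst-case average error is of exact order $L^{-1/2}$.

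Earlier departures from local stationarity take other routes. Giraitis et al.\ (2014) and Andrews and Li (2024) derive limit laws in first-order autoregressions with random coefficients and with roots near one, respectively. Delattre and Ga\"iffas (2011) and Belitser and Serra (2013) allow very general dependence, but obtain error bounds rather than limit laws. For constant parameters, normality under feedback is classically derived from stabilisation of the information (Hall and Heyde, 1980; Lai and Wei, 1982). When stabilisation fails, the established remedy is to modify the estimator (Deshpande et al., 2018; Hadad et al., 2021). We find that for local estimators, stabilisation holds automatically in almost every window.

The reason is that no sequence can fluctuate appreciably at all time scales. This principle is classical in Littlewood--Paley theory (Stein, 1970). Drucker (2013) and Qiao and Valiant (2019) used it to show that the mean of any bounded sequence over a randomly chosen window can be predicted from the preceding window. We borrow their idea, prove a version for unbounded sequences in a norm suited to martingales, and turn it into a distribution theory. To our knowledge this has not been done before.

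Section \ref{sec:frame} introduces the framework. Section \ref{sec:theory} contains the theory, and Section \ref{sec:app} applies it to specific models. The proofs are collected in the Appendix.

\section{Framework}\label{sec:frame}

Let $(\F_t)_{t=0}^n$ be a filtration and $\Theta\subset\mathbb R^d$ a compact convex set. At time $t$ we observe an $\F_t$-measurable objective function $\ell_t(\theta)$, such as a conditional log-likelihood, which need not be concave. All random objects may depend on $n$. The true parameter is $\theta_t=\theta(t/n)$ for a function $\theta:[0,1]\to\Theta$.

A \emph{window} is a pair of integers $(\tau,N)$ with $1\le N\le\tau\le n-N$. It uses the observations $\tau+1,\dots,\tau+N$, has bandwidth $b=N/n$, and targets the date $u=(\tau+v_0N)/n$, where $v_0\in[0,1]$ is fixed. The choice $v_0=1/2$ gives a two-sided estimator. The choice $v_0=1$ gives the end-of-sample estimator available in real time.

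Fix a degree $m\ge0$ and a kernel $K$ on $[0,1]$. Put $v_k=k/N$,
\[
p(v)=\big(1,\,v-v_0,\,\dots,\,(v-v_0)^m/m!\big)',\qquad D(v)=p(v)'\otimes I_d .
\]
As in KL, the local polynomial estimator $\hat\alpha$ is a measurable maximiser of
\[
Q(\alpha)=\frac1N\sum_{k=1}^NK(v_k)\,\ell_{\tau+k}(D(v_k)\alpha)
\quad\text{over}\quad
\mathcal A=\{\alpha:D(v)\alpha\in\Theta\text{ for all }v\in[0,1]\}.
\]
It estimates $\alpha_0=(\theta(u)',b\theta^{(1)}(u)',\dots,b^m\theta^{(m)}(u)')'$, and its first block is $\hat\theta(u)$. The sandwich variance estimator is $\hat V=\hat H^{-1}\hat\Sigma\hat H^{-1}$, where
\[
\hat H=\nabla^2Q(\hat\alpha),\qquad
\hat\Sigma=\frac1N\sum_{k=1}^NK(v_k)^2D(v_k)'\hat s_k\hat s_k'D(v_k),\qquad
\hat s_k=\nabla\ell_{\tau+k}(D(v_k)\hat\alpha).
\]
We set $\hat V=I$ if $\hat H$ or $\hat\Sigma$ is singular. For a fixed coordinate $i\le d$, the usual $t$-ratio is
\[
T_{\tau,N}=\sqrt N\,\{\hat\theta_i(u)-\theta_i(u)\}/\hat V_{ii}^{1/2}.
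\]

In the following examples $X_t$ is \emph{any} $\F_{t-1}$-measurable vector. It may contain lagged outcomes, transformations of them, and covariates with unspecified dynamics.

\begin{example}\label{ex:1}
Let $Y_t=\theta_t'X_t+\varepsilon_t$ and $\ell_t(\theta)=-(Y_t-\theta'X_t)^2/2$. Given $\F_{t-1}$, the error has mean zero, variance bounded away from zero and bounded fourth moment. Including positive and negative parts of lagged outcomes in $X_t$ gives a threshold autoregression.
\end{example}

\begin{example}\label{ex:2}
In the ARCH model with covariates, $Y_t=(\theta_t'X_t)\varepsilon_t^2$ and $\ell_t(\theta)=-Y_t/\theta'X_t-\log\theta'X_t$. Here $\Theta\subset(0,\infty)^d$, and $X_t\ge0$ has first entry one. Given $\F_{t-1}$, the variable $\varepsilon_t^2$ has mean one, variance bounded away from zero and bounded fourth moment.
\end{example}

\begin{example}\label{ex:3}
In the Poisson autoregression, $Y_t\mid\F_{t-1}\sim\mathrm{Poisson}(\lambda_t(\theta_t))$ and $\ell_t(\theta)=Y_t\log\lambda_t(\theta)-\lambda_t(\theta)$. Either $\lambda_t(\theta)=\theta'X_t$, with $\Theta$ and $X_t$ as in Example \ref{ex:2}, or $\lambda_t(\theta)=\exp(\theta'X_t)$. The latter is the specification that KL fit to corporate defaults.
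\end{example}

\section{Asymptotic theory}\label{sec:theory}

We maintain the following three conditions.

\begin{assumption}\label{a:1}
(i) $K\ge0$ is Lipschitz on $[0,1]$ and integrates to one. (ii) $\theta(\cdot)$ takes values in the interior of $\Theta$, and $\theta^{(m+1)}$ is H\"older continuous with exponent $\gamma\in(0,1]$.
\end{assumption}

\begin{assumption}\label{a:2}
$\ell_t$ is three times continuously differentiable on $\Theta$. Its derivatives of orders one to three are bounded there by an $\F_t$-measurable $G_t\ge1$, and $G_t^4+\E[G_t^4|\F_{t-1}]\le y_t$ for a finite $\F_t$-measurable $y_t$.
\end{assumption}

\begin{assumption}\label{a:3}
The score $s_t=\nabla\ell_t(\theta_t)$ satisfies $\E[s_t|\F_{t-1}]=0$.
\end{assumption}

Assumption \ref{a:3} is the martingale condition of KL. Assumption \ref{a:2} involves one more derivative than their normality theorem, and conditional fourth moments. It places no bound on the envelope $y_t$, which need not be integrable and may explode.

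In the argument of KL, local stationarity serves to replace averages over the window by constants. For a martingale limit theorem, however, it suffices that these averages be close to something known at time $\tau$. We use the average over the \emph{preceding} $N$ observations. For a sequence $x_t$, write
\[
\bar x=\frac1N\sum_{t=\tau-N+1}^{\tau}x_t,\qquad \bar x^+=\frac1N\sum_{t=\tau+1}^{\tau+N}x_t .
\]
Matrices are treated as vectors with the Euclidean norm. For an array indexed by windows, put
\[
\langle X\rangle=\sum_{(\tau,N)}\frac{X_{\tau,N}}{nN}.
\]
This is the discrete form of the integral in (\ref{eq:informal}), and $\langle1\rangle=\log n+O(1)$.

\begin{definition}\label{def:disc}
For vectors $g_1,\dots,g_N$, extended by zero to all integer indices, let
\[
\|g\|_N^2=\frac1N\sum_k\|g_k\|^2+\frac1{\sqrt N}\sum_{j=1}^Nj^{-3/2}\sum_{k\in\mathbb Z}\|g_{k+j}-g_k\|^2 .
\]
The discrepancy of a sequence $x$ in the window $(\tau,N)$ is
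\[
\Delta(x)=\Delta_{\tau,N}(x)=\sup_{\|g\|_N\le1}\ \frac1N\sum_{k=1}^Ng_k'(x_{\tau+k}-\bar x).
\]
The window is calm if $\bar y^+\le32\bar y$. We set $\Gamma(x)=\min\{1,\Delta(x)^2\}$ in calm windows and $\Gamma(x)=1$ in the others.
\end{definition}

The norm $\|\cdot\|_N$ is a discrete Sobolev norm of order $1/4$. Its order is positive, so that rapid oscillations of $x$ contribute little to $\Delta(x)$. Its order is below $1/2$, so that martingale paths are admissible weights $g$. Since it is a Hilbert norm, $\Delta(x)^2$ is an explicit quadratic form in $x$. The following deterministic fact takes the place of local stationarity.

\begin{lemma}\label{lem:reg}
For each $A\ge1$ there is $C_A<\infty$ such that, for every $n$ and all sequences with $y_t\ge1$ and $\|x_t\|^2\le Ay_t$,
\[
\big\langle\one\{\bar y\le A\}\,\Gamma(x)\big\rangle\le C_A .
\]
\end{lemma}

Write $\E_\tau=\E[\,\cdot\,|\F_\tau]$. We measure the distance of a random vector $Z$ from normality, given the past, by
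\[
\rho_\tau(Z)=\sup_f|\E_\tau f(Z)-\E f(\zeta)|,\qquad\zeta\sim N(0,I).
\]
The supremum is over $C^3$ functions that are bounded by one together with their partial derivatives up to order three. A countable subfamily gives the same supremum. For scalar $Z$, smoothing an indicator shows that the conditional Kolmogorov distance is at most $C\rho_\tau(Z)^{1/4}$.

Our first theorem concerns martingales in general. Let $\bar\Omega$ be the preceding average of $s_ts_t'$.

\begin{theorem}\label{thm:mart}
Let $s_t\in\mathbb R^d$ be any martingale difference sequence, and let $y_t\ge1$ be adapted with $\|s_t\|^4+\E[\|s_t\|^4|\F_{t-1}]\le y_t<\infty$. Let $w$ be a Lipschitz vector function on $[0,1]$ with $\mathbb W=\int ww'$ nonsingular. Put
\[
S=\frac1{\sqrt N}\sum_{k=1}^Nw(v_k)\otimes s_{\tau+k},\qquad
[S]=\frac1N\sum_{k=1}^Nw(v_k)w(v_k)'\otimes s_{\tau+k}s_{\tau+k}' ,
\]
and read $[S]^{-1/2}S$ as zero if $[S]$ is singular. Then, for each $A\ge1$,
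\[
\Big\langle\E\big[\one\{\bar y\le A,\ \bar\Omega\ge I/A\}\,\rho_\tau([S]^{-1/2}S)^2\big]\Big\rangle\le C,
\]
where $C$ depends only on $A$, $w$ and $d$.
\end{theorem}

To pass to the estimator, we must exclude dates at which the data do not identify the parameter. Let $\bar L(\theta)$ be the preceding average of $\ell_t(\theta)$, and let $\bar H=\nabla^2\bar L(\theta(u))$.

\begin{definition}\label{def:G}
$\G_{\tau,N}(A,\eta)$ is the $\F_\tau$-measurable event that $\bar y\le A$, $\bar\Omega\ge I/A$ and
\begin{equation}\label{eq:ident}
\bar L(\theta(u))-\bar L(\theta)\ge\|\theta-\theta(u)\|^2/A-\eta\qquad\text{for all }\theta\in\Theta .
\end{equation}
\end{definition}

These are sample versions of the usual conditions of finite moments, nonsingular information and a unique maximum. They are inequalities, so nothing has to converge, and they say nothing about the window used for estimation.

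Let $\KK_j=\int K^jpp'$ and $\mu=\int K(v)p(v)(v-v_0)^{m+1}dv$. Define
\[
Bias(u)=\KK_1^{-1}\mu\otimes\frac{\theta^{(m+1)}(u)}{(m+1)!},\qquad
\bar V=\KK_1^{-1}\KK_2\KK_1^{-1}\otimes\bar H^{-1}\bar\Omega\bar H^{-1}.
\]
Finally, let $N^*=n^{(2m+2)/(2m+3)}$ be the window length that balances bias and standard error.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:1}--\ref{a:3} hold, and let $R$ be a fixed matrix of full row rank. For each $A\ge1$ there are $\eta_A>0$ and $C<\infty$ with the following property, where $\G=\G_{\tau,N}(A,\eta_A)$. There are random vectors $r=r_{\tau,N}$ such that
\[
Z=\sqrt N\,(R\hat VR')^{-1/2}R\,\big\{\hat\alpha-\alpha_0-b^{m+1}(Bias(u)+r)\big\}
\]
satisfies
\begin{equation}\label{eq:main}
\Big\langle\E\Big[\one_{\G}\big\{\rho_\tau(Z)^2+\|r\|^2+\min(1,\|\hat V-\bar V\|^2)\big\}\Big]\Big\rangle\le C .
\end{equation}
Moreover, the ordinary $t$-ratio satisfies
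\begin{equation}\label{eq:mainT}
\Big\langle\one\{N\le N^*\}\,\E\big[\one_{\G}\,\rho_\tau(T_{\tau,N})^2\big]\Big\rangle\le C .
\end{equation}
The constants depend only on $A,K,m,v_0,R,\Theta$ and $\theta(\cdot)$. They do not depend on $n$, on the objective functions, or on the law of the data.
\end{theorem}

The bias and variance have the form found by KL. The only change is that the random matrices $\bar H$ and $\bar\Omega$ replace expectations under a stationary approximation, which need not exist here. The theorem is silent about episodes in which the information degenerates or grows without bound, as it does under a unit root. Such episodes do not affect its conclusions at the remaining dates.

For unconditional statements, fix a range $\mathcal N=\{N_0,\dots,N_1\}$ depending on $n$, with $N_0\to\infty$ and $N_1\le N^*$. The next condition says that most dates are identified.

\begin{assumption}\label{a:4}
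For every $\epsilon>0$ there is $A$ such that, for every $\eta>0$,
\[
\limsup_{n\to\infty}\PP\Big(\max_{N\in\mathcal N}\frac1n\#\{\tau:\G_{\tau,N}(A,\eta)\text{ fails}\}>\epsilon\Big)\le\epsilon .
\]
\end{assumption}

\begin{corollary}\label{cor:ae}
Let Assumptions \ref{a:1}--\ref{a:4} hold, and let $\Phi$ be the standard normal distribution function. For $\epsilon>0$, let $\mathcal B_n$ be the set of $N\in\mathcal N$ with
\[
\frac1n\sum_\tau\sup_z|\PP(T_{\tau,N}\le z)-\Phi(z)|>\epsilon .
\]
Then $\sum_{N\in\mathcal B_n}1/N$ stays bounded as $n\to\infty$.
\end{corollary}

In particular, if the range ends at $N^*$ and $N_1/N_0\to\infty$, any prescribed accuracy is reached within a constant factor of $N^*$. The usual rate of convergence is therefore retained.

\subsection{Finding a good bandwidth}

Fix $\theta^\circ\in\Theta$ and collect the observable quantities
\[
x_t(\theta)=\big(\ell_t(\theta)-\ell_t(\theta^\circ),\ \nabla\ell_t(\theta)\nabla\ell_t(\theta)',\ \nabla^2\ell_t(\theta)\big).
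\]
Suppose that $y_t$ is observed up to a constant factor, as it is in all our examples. The same is then true of
\[
\mathcal C(N)=\frac1n\sum_\tau\frac{\sup_{\theta\in\Theta}\Gamma_{\tau,N}(x(\theta))}{\bar y_{\tau,N}} .
\]

\begin{theorem}\label{thm:select}
Let Assumptions \ref{a:1}--\ref{a:3} hold, with $N_0\to\infty$ and $N_1=o(N^*)$.
\begin{enumerate}
\item[(i)] If $N_1/N_0\to\infty$, then $\min_{N\in\mathcal N}\mathcal C(N)\to0$, uniformly over all possible samples.
\item[(ii)] Let $\hat N\in\mathcal N$ be any data-driven choice with $\mathcal C(\hat N)\to^p0$. For every $A$ and all $\F_\tau$-measurable events $O_{\tau,N}\subset\G_{\tau,N}(A,\eta_A)$,
\begin{equation}\label{eq:cover}
\sup_z\Big|\frac1n\sum_\tau\one_{O_{\tau,\hat N}}\big(\one\{T_{\tau,\hat N}\le z\}-\Phi(z)\big)\Big|\to^p0 .
\end{equation}
Under Assumption \ref{a:4}, (\ref{eq:cover}) also holds without the indicators of $O_{\tau,\hat N}$.
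\end{enumerate}
\end{theorem}

Thus, under Assumption \ref{a:4}, minimising $\mathcal C$ produces pointwise 95\% intervals that contain the true parameter at a share of dates converging to 95\%. This is a statement about the realised sample, not only about averages over repeated samples. Part (ii) also gives a check on a bandwidth chosen by any other method.

\subsection{Sharpness}

Consider Example \ref{ex:1} with one regressor, $\Theta=[-1,1]$, $\theta(\cdot)=0$ and i.i.d.\ standard normal errors. Take $m=0$, $K=1$ and $v_0=1$, so that $\hat\theta$ is the rolling least-squares estimator.

\begin{theorem}\label{thm:sharp}
There are $c>0$ and $C<\infty$ such that the following hold.
\begin{enumerate}
\item[(i)] Let $2\le N_0\le N_1\le n/2$ and $L=1+\log(N_1/N_0)$. There is a predictable regressor $X_t\in[1,3]$ such that, in every window with $N_0\le N\le N_1$,
\[
\sup_z|\PP(T_{\tau,N}\le z)-\Phi(z)|\ge cL^{-1/2}-CN^{-1/2}.
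\]
\item[(ii)] There is a predictable regressor $X_t\in[1,3]$ such that, for every $2\le N\le n/2$,
\[
\sup_z|\PP(T_{n-N,N}\le z)-\Phi(z)|\ge c-CN^{-1/2}.
\]
\end{enumerate}
For a sufficiently large fixed $A$, the same lower bounds hold for $\E[\one_{\G}\rho_\tau(T_{\tau,N})]$.
\end{theorem}

Taking $N_0=N_1$ in (i) shows that no deterministic bandwidth sequence is valid for all processes. Part (ii) shows that exceptional dates cannot be excluded either. By the Cauchy--Schwarz inequality, (\ref{eq:mainT}) bounds the average error over a range of logarithmic length $L$ by $CL^{-1/2}$, and (i) attains this order. Finally, take $N_0\approx n^{1/4}$ and $N_1\approx n^{1/2}$. With a power $q\in[1,2)$ in place of the square, the left side of (\ref{eq:mainT}) is then at least of order $(\log n)^{1-q/2}$.

\section{Applications}\label{sec:app}

\subsection{Models with unrestricted covariates}

Assumptions \ref{a:2} and \ref{a:3} hold in Examples \ref{ex:1}--\ref{ex:3} with the envelopes below, where $a=1+4\max_{\Theta}\|\theta\|$. The last column defines a weight $\chi_t$.
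\begin{center}
\begin{tabular}{lll}
\hline
Model & $y_t$ & $\chi_t$\\ \hline
Regression, threshold autoregression & $C(1+\|X_t\|+|Y_t|)^8$ & $1$\\
ARCH & $C(1+Y_t/\|X_t\|)^4$ & $\|X_t\|^2$\\
Linear Poisson & $C(1+\|X_t\|+Y_t)^4$ & $\|X_t\|$\\
Log-linear Poisson & $C(1+Y_t)^4e^{a\|X_t\|}$ & $e^{a\|X_t\|}$\\ \hline
\end{tabular}
\end{center}
Let $\bar J$ be the preceding average of $X_tX_t'/\chi_t$.

\begin{corollary}\label{cor:ex}
In Examples \ref{ex:1}--\ref{ex:3}, let Assumption \ref{a:1} hold, with $N_0\to\infty$, $N_1/N_0\to\infty$ and $N_1=o(N^*)$. Let $\hat N$ minimise $\mathcal C$ over $\mathcal N$. Then, for every $B\ge1$, (\ref{eq:cover}) holds with
\[
O_{\tau,N}=\{\bar y\le B,\ \bar J\ge I/B\}.
\]
\end{corollary}

The corollary makes no assumption on the law of the regressors, and the autoregressive coefficients need not satisfy any stability condition. The researcher can see from the data which dates it covers: those preceded by observations of moderate size and regressors that are not collinear.

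\subsection{Infinite memory models}

Let $W_t=(Y_t,U_t')'$, where $U_t\ge0$ is an adapted vector of covariates. Suppose that $Y_t$ is Poisson given $\F_{t-1}$ with mean $\lambda_t(\theta_t)$, where
\[
\lambda_t(\theta)=\omega+\sum_{j=1}^{t-1}\pi_j(\phi)'W_{t-j},\qquad\theta=(\omega,\phi')' .
\]
Here $\pi_j\ge0$ and $\omega>0$ on $\Theta$, and we use the Poisson log-likelihood.

\begin{corollary}\label{cor:long}
Let Assumption \ref{a:1} hold. Suppose that, for some $c>0$ and some integer $q$:
\begin{enumerate}
\item[(i)] $\pi_j$ is $C^3$, and it and its first three derivatives are bounded by $c_j$, where $\sum_jc_j<\infty$;
\item[(ii)] $\sum_{j\le q}\|\pi_j(\phi)-\pi_j(\tilde\phi)\|\ge c\|\phi-\tilde\phi\|$ on $\Theta$;
\item[(iii)] $\mathrm{Var}(W_t|\F_{t-1})\ge cI$ and $\sup_{n,t}\E\|W_t\|^{16}<\infty$.
\end{enumerate}
Then Assumptions \ref{a:2}--\ref{a:4} hold, so that Theorems \ref{thm:main} and \ref{thm:select} and Corollary \ref{cor:ae} apply.
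\end{corollary}

Condition (i) allows any summable rate of decay. For example, the weights on past counts may be $\phi_1j^{-1-\phi_2}$, with a time-varying memory parameter $\phi_2>0$. Apart from (iii), the covariates are unrestricted. They may have long memory, be non-ergodic, or be set by a policy that responds to past counts.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. and M. Li (2024). Inference in a stationary/nonstationary autoregressive time-varying-parameter model. arXiv:2411.00358.
\item Bardet, J.-M., P. Doukhan, and O. Wintenberger (2022). Contrast estimation of time-varying infinite memory processes. \emph{Stochastic Processes and their Applications} 152, 32--85.
\item Belitser, E. and P. Serra (2013). Online tracking of a predictable drifting parameter of a time series. arXiv:1306.0325.
\item Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Annals of Probability} 10, 672--688.
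\item Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Annals of Statistics} 25, 1--37.
\item Dahlhaus, R., S. Richter, and W. B. Wu (2019). Towards a general theory for nonlinear locally stationary processes. \emph{Bernoulli} 25, 1013--1044.
\item Delattre, S. and S. Ga\"iffas (2011). Nonparametric regression with martingale increment errors. \emph{Stochastic Processes and their Applications} 121, 2899--2924.
\item Deshpande, Y., L. Mackey, V. Syrgkanis, and M. Taddy (2018). Accurate inference for adaptive linear models. \emph{International Conference on Machine Learning}.
\item Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory} 5(3).
\item Giraitis, L., G. Kapetanios, and T. Yates (2014). Inference on stochastic time-varying coefficient models. \emph{Journal of Econometrics} 179, 46--65.
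\item Hadad, V., D. A. Hirshberg, R. Zhan, S. Wager, and S. Athey (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proceedings of the National Academy of Sciences} 118(15).
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Karmakar, S., S. Richter, and W. B. Wu (2022). Simultaneous inference for time-varying models. \emph{Journal of Econometrics} 227, 408--428.
\item Kristensen, D. and Y. J. Lee (2019). Local polynomial estimation of time-varying parameters in nonlinear models. arXiv:1904.05209, revised version.
\item Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics} 10, 154--166.
\item Qiao, M. and G. Valiant (2019). A theory of selective prediction. \emph{Conference on Learning Theory}.
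\item Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\item Truquet, L. (2019). Local stationarity and time-inhomogeneous Markov chains. \emph{Annals of Statistics} 47(4).
\end{list}

\appendix
\section{Appendix}

The constants $c$ and $C$, and those implicit in $O(\cdot)$, are deterministic. They may depend on $A$ and the fixed ingredients of the problem, but not on $n$, $\tau$ or $N$.

\subsection{Auxiliary results}

The discrepancy $\Delta$ is a seminorm, and $\Delta(x)^2$ is the sum of the squared discrepancies of the coordinates of $x$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:crude}
\Delta(x)^2\le\frac2N\sum_{t=\tau-N+1}^{\tau+N}\|x_t\|^2 .
\end{equation}
Suppose that real weights $g_k$, extended by zero, have total variation $\nu$. Then $|g_k|\le\nu$ and $\sum_k|g_{k+j}-g_k|^2\le2j\nu^2$, so $\|g\|_N^2\le5\nu^2$. Hence
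\begin{equation}\label{eq:bv}
\Big\|\frac1N\sum_{k=1}^Ng_k(x_{\tau+k}-\bar x)\Big\|\le3\nu\,\Delta(x).
\end{equation}

\begin{lemma}\label{lem:sq}
There is an absolute constant $C$ such that every finitely supported sequence on $\mathbb Z$ satisfies
\[
\sum_{N\ge1}\frac1N\sum_{\tau\in\mathbb Z}\Delta_{\tau,N}(x)^2\le C\sum_t\|x_t\|^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat scalar $x$. For fixed $N$, $\Delta_{\tau,N}(x)^2$ is a sum of squares of finitely many linear filters of $x$, evaluated at $\tau$. Parseval's identity therefore gives
\[
\sum_\tau\Delta_{\tau,N}(x)^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat x(\xi)|^2d_N(\xi)\,d\xi,\qquad
d_N(\xi)=\Delta_{0,N}(\cos(\xi\,\cdot))^2+\Delta_{0,N}(\sin(\xi\,\cdot))^2 .
\]
We show that $d_N(\xi)\le C\min\{(N|\xi|)^2,(N|\xi|)^{-1/2}\}$. Then $\sum_Nd_N(\xi)/N\le C$ for all $\xi$, which proves the lemma.

The first bound holds because $e^{ik\xi}$ differs from its preceding average by at most $2N|\xi|$. It also implies the second when $N|\xi|\le2\pi$. So let $N|\xi|>2\pi$ and $\|g\|_N\le1$. The preceding average of $e^{ik\xi}$ has modulus at most $\pi/(N|\xi|)$, and it remains to bound $\hat g=N^{-1}\sum_kg_ke^{ik\xi}$. At most $2N$ of the differences $g_{k+j}-g_k$ are nonzero, so
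\[
|1-e^{ij\xi}|^2|\hat g|^2\le\frac2N\sum_k|g_{k+j}-g_k|^2 .
\]
There are at least $c/|\xi|$ integers $j$ with $j|\xi|\in[\pi/3,5\pi/3]$. Each satisfies $1\le j\le N$ and $|1-e^{ij\xi}|\ge1$. Summing over them in the definition of $\|g\|_N$ gives $1\ge c(N|\xi|)^{1/2}|\hat g|^2$.
\end{proof}

The next lemma uses Lindeberg's method for martingales, as in Bolthausen (1982). The point is that the error is linear in $\Delta$.

\begin{lemma}\label{lem:clt}
In the setting of Theorem \ref{thm:mart}, let $\Lambda$ be an $\F_\tau$-measurable matrix. On the event that $\bar y\le A$, $\|\Lambda\|\le A$ and $\Lambda(\mathbb W\otimes\bar\Omega)\Lambda'=I$,
\[
\E_\tau[\one_{\rm calm}\|S\|^2]\le C,\qquad
\rho_\tau(\Lambda S)^2\le C\{\E_\tau\Gamma(ss')+1/N\}.
\]
\end{lemma}

\begin{proof}
We argue conditionally on $\F_\tau$. Let $\kappa_t=\E[\|s_t\|^4|\F_{t-1}]$ and
\[
\tilde s_k=s_{\tau+k}\,\one\{\kappa_{\tau+1}+\dots+\kappa_{\tau+k}\le32AN\}.
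\]
The indicator is predictable. Thus the $\tilde s_k$ are martingale differences with $\sum_k\E_\tau\|\tilde s_k\|^4\le32AN$, and they equal $s_{\tau+k}$ in a calm window. Put $\xi_k=N^{-1/2}w(v_k)\otimes\tilde s_k$ and $S_k=\xi_1+\dots+\xi_k$. Then $\E_\tau\|S_N\|^2=\sum_k\E_\tau\|\xi_k\|^2\le C$, which gives the first claim.

Let $\zeta_k$ be independent $N(0,N^{-1}w(v_k)w(v_k)'\otimes\bar\Omega)$ vectors, and let $\E_\zeta$ integrate over them. For a test function $f$, put
\[
F_k(z)=\E_\zeta f\big(\Lambda(z+\zeta_{k+1}+\dots+\zeta_N)\big).
\]
Its first three derivatives are bounded by $C$. Comparing a Riemann sum with $\mathbb W$ gives $F_0(0)=\E f(\zeta)+O(1/N)$. Moreover,
\[
f(\Lambda S_N)-F_0(0)=\sum_{k=1}^N\big\{F_k(S_{k-1}+\xi_k)-\E_\zeta F_k(S_{k-1}+\zeta_k)\big\}.
\]
Expand each term around $S_{k-1}$. The linear terms have mean zero, and the third-order remainders have total mean $O(N^{-1/2})$. Hence
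\begin{equation}\label{eq:lind}
\E_\tau f(\Lambda S_N)-\E f(\zeta)=\tfrac12\E_\tau\Big[\frac1N\sum_{k=1}^N\mathrm{tr}\{g_k(\tilde s_k\tilde s_k'-\bar\Omega)\}\Big]+O(N^{-1/2}),
\end{equation}
where $g_k=(w(v_k)\otimes I)'\,\nabla^2F_k(S_{k-1})\,(w(v_k)\otimes I)$.

We have $\|g_k\|\le C$ and, for $1\le k<k+j\le N$,
\[
\|g_{k+j}-g_k\|\le C\big(\|S_{k+j-1}-S_{k-1}\|+\sqrt{j/N}\big).
\]
Each $\xi_i$ enters at most $j$ of these increments of $S$, and the extension by zero adds at most $2j$ bounded terms. By orthogonality of martingale differences, $\E_\tau\sum_{k\in\mathbb Z}\|g_{k+j}-g_k\|^2\le Cj$. Therefore $\E_\tau\|g\|_N^2\le C$.

In a calm window, the average in (\ref{eq:lind}) is at most $\Delta(ss')\|g\|_N$ in absolute value, and $\Delta(ss')^2\le C\Gamma(ss')$ by (\ref{eq:crude}). In any window it is at most $C(1+N^{-1}\sum_k\|\tilde s_k\|^2)$, which has bounded conditional second moment. By the Cauchy--Schwarz inequality, the expectation in (\ref{eq:lind}) is $O(\{\E_\tau\Gamma(ss')\}^{1/2})$. Finally, $S\ne S_N$ has conditional probability at most $\E_\tau\Gamma(ss')$.
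\end{proof}

\subsection{Proofs of results in Section \ref{sec:theory}}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
\emph{Calm windows.} If a window is calm and $\bar y\le A$, the average of $y$ over $(\tau-N,\tau+N]$ is at most $17A$. Let $U$ be the union of all such intervals. In a minimal subfamily covering $U$, no point belongs to more than two intervals. Hence $\sum_{t\in U}y_t\le34An$. In the windows considered, $\Delta(x)=\Delta(x\one_U)$. By Lemma \ref{lem:sq}, they contribute at most $CA^2$.

\emph{Other windows.} Put $y(a)=y_{\lceil a\rceil}$ for real $a\in(0,n]$ and $y(a)=\infty$ elsewhere. For real $l>0$ define
\[
M(a,l)=\frac1l\int_a^{a+l}y,\qquad
J(a,l)=\frac18\sum_{i=0}^7e^{-M(a+il,l)}-e^{-M(a,8l)} .
\]
By convexity, $J\ge0$. The function $\Psi(l)=\int e^{-M(a,l)}da$ takes values in $[0,n]$, and $\int J(a,l)\,da=\Psi(l)-\Psi(8l)$. Integration in $dl/l$ telescopes and gives
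\begin{equation}\label{eq:tele}
\iint J(a,l)\,da\,\frac{dl}l\le n\log8 .
\end{equation}

Take a window with $\bar y\le A$ and $\bar y^+>32\bar y$. Consider the rectangle of points with $a\in[\tau-N,\tau-N/2]$ and $l\in[N/4,N/2]$. On it,
\[
M(a,l)\le4\bar y\le4A,\qquad M(a,8l)\ge\bar y^+/4>8\bar y .
\]
Thus $z=M(a,8l)-M(a,l)\ge4$. Bound the seven terms of $J$ with $i\ge1$ from below by the tangent of $e^{-x}$ at $M(a,8l)$. This yields
\[
J(a,l)\ge\tfrac18e^{-4A}\{1-(1+z)e^{-z}\}\ge c .
\]
The bound $J\ge c$ is immediate if $z=\infty$. The rectangle has area $N^2/8$, so $1/N$ is at most $C$ times the integral of $J/l^3$ over it. A point $(a,l)$ lies in at most $Cl^2$ such rectangles. By (\ref{eq:tele}), the sum of $1/N$ over these windows is at most $Cn$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mart}]
Work on the event in the statement, and put $\Lambda=(\mathbb W\otimes\bar\Omega)^{-1/2}$ and $e=\Delta(ss')+1/N$. By (\ref{eq:bv}), $[S]=\mathbb W\otimes\bar\Omega+O(e)$. If the window is calm and $e$ is below a small constant, then $[S]^{-1/2}S=\Lambda S+O(e\|S\|)$. The complementary event has conditional probability at most $C\{\E_\tau\Gamma(ss')+1/N\}$. Lemma \ref{lem:clt}, applied with a larger $A$, and the Cauchy--Schwarz inequality give
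\[
\rho_\tau([S]^{-1/2}S)^2\le C\{\E_\tau\Gamma(ss')+1/N\}.
\]
Take expectations, sum over windows, and apply Lemma \ref{lem:reg} to each sample path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Theta_\delta$ be a finite $\delta$-net of $\Theta$. Stack $x_t(\theta_t)$ and the vectors $x_t(\vartheta)$, $\vartheta\in\Theta_\delta$, into $x_t^*$, so that $\|x_t^*\|^2\le C_\delta y_t$. Write $\Delta^*=\Delta(x^*)$ and $\Gamma^*=\Gamma(x^*)$. Let $S$ be as in Theorem \ref{thm:mart} with $w=Kp$, so that $\mathbb W=\KK_2$. Both $\KK_1$ and $\KK_2$ are positive definite. We prove that, on $\G$,
\begin{equation}\label{eq:local}
\rho_\tau(Z)^2+\E_\tau\big[\|r\|^2+\min(1,\|\hat V-\bar V\|^2)\big]\le C\beta,\qquad
\beta=\E_\tau\Gamma^*+\frac1N+b^{2\gamma}.
\end{equation}

Small constants will be chosen in the following order: a radius $\delta_1$, then $\eta_A$ and $\delta$, and finally $\delta_0$. If $b>\delta_0$ or $1/N>\delta_0$, then (\ref{eq:local}) is trivial with $r=0$. Otherwise let
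\[
E=\G\cap\{\text{calm}\}\cap\{\Delta^*\le\delta_0\}\cap\{\|S\|\le\delta_0\sqrt N\}.
\]
By Markov's inequality and Lemma \ref{lem:clt}, $\PP(E^c|\F_\tau)\le C\beta$ on $\G$. Steps 1--3 are deterministic and take place on $E$, where the averages of $G_t^4$ over the window and over the preceding observations are bounded.

\emph{Step 1: curvature.} Add (\ref{eq:ident}) at the two points $\theta(u)\pm z$ and expand. This gives
\[
-z'\bar Hz\ge2\|z\|^2/A-2\eta_A-C\|z\|^3 .
\]
Take $\|z\|$ to be a small constant. For all sufficiently small $\eta_A$ we obtain $-\bar H\ge I/A$; this part uses only $\G$. Let $\alpha^*=(\theta(u)',0,\dots,0)'$ and $h_t=\nabla^2\ell_t(\theta_t)$, whose preceding average is $\bar H+O(b)$. The bound on third derivatives and (\ref{eq:bv}) give
\begin{equation}\label{eq:hess}
\nabla^2Q(\alpha)=\KK_1\otimes\bar H+O(\|\alpha-\alpha^*\|+b+\Delta^*+1/N),
\end{equation}
with a constant that does not depend on $\delta$. We can therefore choose $\delta_1$ so that the ball $\|\alpha-\alpha^*\|\le\delta_1$ lies in $\mathcal A$ and, for small $\delta_0$, $-\nabla^2Q\ge cI$ on it. For small $\delta_0$ the ball also contains $\alpha_0=\alpha^*+O(b)$.

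\emph{Step 2: the global maximiser lies in this ball.} Subtracting $\ell_t(\theta^\circ)$ from $\ell_t$ does not change $\hat\alpha$, so assume $\ell_t(\theta^\circ)=0$. The set $\mathcal A$ is compact, so the paths $v\mapsto D(v)\alpha$ are uniformly Lipschitz. Each is within $C\delta$ of a step function with values in $\Theta_\delta$ and at most $\lceil1/\delta\rceil$ steps. Applying (\ref{eq:bv}) on each step gives
\[
\sup_{\alpha\in\mathcal A}\Big|Q(\alpha)-\frac1N\sum_kK(v_k)\bar L(D(v_k)\alpha)\Big|\le C\delta+C_\delta\Delta^* .
\]
Since $K\ge0$, (\ref{eq:ident}) implies
\[
Q(\alpha^*)-Q(\alpha)\ge c\|\alpha-\alpha^*\|^2-C\eta_A-C\delta-C_\delta\delta_0 .
\]
Choosing $\eta_A$ and $\delta$ small, and then $\delta_0$, forces $\|\hat\alpha-\alpha^*\|<\delta_1$.

\emph{Step 3: expansion.} Following KL, write $\nabla Q(\alpha_0)=N^{-1/2}S+B$, where
\[
B=\frac1N\sum_kw(v_k)\otimes\{\nabla\ell_{\tau+k}(D(v_k)\alpha_0)-s_{\tau+k}\}.
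\]
Taylor's theorem gives
\[
D(v_k)\alpha_0-\theta_{\tau+k}=-b^{m+1}\Big\{(v_k-v_0)^{m+1}\frac{\theta^{(m+1)}(u)}{(m+1)!}+O(b^\gamma)\Big\}.
\]
Expanding the scores around $\theta_{\tau+k}$ and applying (\ref{eq:bv}) to $h_t$, we obtain
\begin{equation}\label{eq:B}
B=-b^{m+1}\big\{(\KK_1\otimes\bar H)Bias(u)+O(\Delta^*+b^\gamma+1/N)\big\}.
\end{equation}
Let $H_*$ be the average of $\nabla^2Q$ over the segment from $\alpha_0$ to $\hat\alpha$. The first-order condition reads
\[
\hat\alpha-\alpha_0=-H_*^{-1}(N^{-1/2}S+B),\qquad\|H_*^{-1}\|\le C .
\]
Put $e=\Delta^*+b^\gamma+N^{-1/2}(1+\|S\|)$, which is as small as we wish when $\delta_0$ is small. Then $\hat\alpha-\alpha^*=O(e)$. By (\ref{eq:hess}), both $H_*$ and $\hat H$ equal $\KK_1\otimes\bar H+O(e)$. Also $\|\hat s_k\hat s_k'-s_{\tau+k}s_{\tau+k}'\|\le CG_{\tau+k}^2e$, so (\ref{eq:bv}) gives $\hat\Sigma=\KK_2\otimes\bar\Omega+O(e)$. Hence $\hat V=\bar V+O(e)$, and the eigenvalues of both matrices lie in $[c,C]$.

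Define $r=-b^{-m-1}H_*^{-1}B-Bias(u)$ on $E$, and $r=0$ elsewhere. By (\ref{eq:B}), $r=O(e)$ on $E$. Furthermore,
\[
Z=-(R\hat VR')^{-1/2}RH_*^{-1}S=\Lambda S+O(e\|S\|),\qquad
\Lambda=-(R\bar VR')^{-1/2}R(\KK_1\otimes\bar H)^{-1}.
\]

\emph{Step 4: conclusion.} On $\G$, the matrix $\Lambda$ is $\F_\tau$-measurable and bounded, and $\Lambda(\KK_2\otimes\bar\Omega)\Lambda'=I$. Since $\Gamma(ss')\le\Gamma^*$, Lemma \ref{lem:clt} gives
\[
\rho_\tau(\Lambda S)^2\le C\beta,\qquad\E_\tau[\one_Ee^2]\le C\beta,\qquad\E_\tau[\one_Ee\|S\|]\le C\beta^{1/2}.
\]
Together with $\PP(E^c|\F_\tau)\le C\beta$, these prove (\ref{eq:local}). Lemma \ref{lem:reg} gives $\langle\E[\one_\G\beta]\rangle\le C$, and (\ref{eq:main}) follows.

If $R$ selects the $i$th coordinate, then $T_{\tau,N}=Z+O(\sqrt Nb^{m+1})$ on $E$. Thus, on $\G$,
\begin{equation}\label{eq:localT}
\rho_\tau(T_{\tau,N})^2\le C\{\beta+(N/N^*)^{2m+3}\}.
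\end{equation}
Summing over $N\le N^*$ proves (\ref{eq:mainT}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ae}]
By Assumption \ref{a:4}, we can choose $A$ so that $n^{-1}\sum_\tau\PP(\G^c)\le\epsilon/2$ for all $N\in\mathcal N$ and all large $n$. The Kolmogorov distance of $T_{\tau,N}$ from $\Phi$ is at most $\PP(\G^c)+C\,\E[\one_\G\rho_\tau(T_{\tau,N})^{1/4}]$. By Jensen's inequality, each $N\in\mathcal B_n$ therefore satisfies $n^{-1}\sum_\tau\E[\one_\G\rho_\tau(T_{\tau,N})^2]\ge c\epsilon^8$. Now apply (\ref{eq:mainT}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
The map $\theta\mapsto x_t(\theta)$ has Lipschitz constant at most $CG_t^2$. By (\ref{eq:crude}), on $\{\bar y\le A\}$ we have, for any $\epsilon$-net $\Theta_\epsilon$,
\begin{equation}\label{eq:net}
\sup_\theta\Gamma(x(\theta))\le2\sum_{\vartheta\in\Theta_\epsilon}\Gamma(x(\vartheta))+C\epsilon^2,\qquad
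\Gamma^*\le C\big\{\sup_\theta\Gamma(x(\theta))+b^2\big\}.
\end{equation}

(i) By the first inequality and Lemma \ref{lem:reg}, the average of $\mathcal C(N)$ over $\mathcal N$, with weights proportional to $1/N$, is at most
\[
\frac1A+C_A\epsilon^2+\frac{C_{A,\epsilon}}{\log(N_1/N_0)} .
\]
Let $n\to\infty$, then $\epsilon\to0$, and then $A\to\infty$.

(ii) If the variables $X_{\tau,N}$ are $\F_{\tau+N}$-measurable and bounded by one, then
\begin{equation}\label{eq:azuma}
\max_{N\in\mathcal N}\Big|\frac1n\sum_\tau(X_{\tau,N}-\E_\tau X_{\tau,N})\Big|\to^p0 .
\end{equation}
Indeed, the terms with $\tau$ in a given residue class modulo $N$ are at most $n/N$ bounded martingale differences. By Azuma's inequality, their sum exceeds $\epsilon n/N$ in absolute value with probability at most $2\exp(-\epsilon^2n/(8N))$. Since $n/N\ge n^{1/(2m+3)}$, a union bound over the classes and over $N$ proves (\ref{eq:azuma}).

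Apply (\ref{eq:azuma}) to $\one_Of(T_{\tau,N})$, for a test function $f$, and to $\one_O\Gamma^*$. Using (\ref{eq:localT}), the Cauchy--Schwarz inequality and the second part of (\ref{eq:net}), we obtain
\[
\Big|\frac1n\sum_\tau\one_{O_{\tau,N}}\{f(T_{\tau,N})-\E f(\zeta)\}\Big|\le C\,\mathcal C(N)^{1/2}+o_p(1),
\]
uniformly in $N\in\mathcal N$. At $N=\hat N$ the right side is $o_p(1)$. Approximating indicators from above and below by smooth functions gives (\ref{eq:cover}) for each $z$. Monotonicity in $z$ makes the convergence uniform. Under Assumption \ref{a:4}, take $O=\G$ with $A$ large to remove the indicators.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Extend the errors to all integer times, and let them generate the filtration. Take
\[
X_t=2+\tanh\Big(\sum_{j<t}a_{tj}\varepsilon_j\Big),\qquad a_{tj}\ge0,\quad\sum_ja_{tj}^2\le1 .
\]
Let $\dot X_t\in(0,1]$ be the derivative of $\tanh$ at the same argument, so that $\E\dot X_t\ge c$. From here on, sums run over the window. Put $A_t=\sum_{\tau<j<t}a_{tj}$, and suppose that
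\begin{equation}\label{eq:weights}
\max_tA_t\le2\sigma\sqrt N,\qquad\sum_tA_t\ge c\sigma N^{3/2}.
\end{equation}

Let $V=\sum X_t^2\in[N,9N]$ and $T^\circ=V^{-1/2}\sum X_t\varepsilon_t$, so that $\E(T^\circ)^2\le9$. Define
\[
q_t=\dot X_t\sum_{\tau<j<t}a_{tj}X_j,\qquad I_1=V^{-3/2}\sum q_tX_t,\qquad I_2=V^{-1}\sum q_t\varepsilon_t .
\]
The variable $q_t$ is predictable, and $\dot X_tA_t\le q_t\le3A_t$. Hence
\[
0\le I_1\le C\sigma,\qquad\E I_1\ge c\sigma,\qquad\E I_2^2\le C\sigma^2 .
\]
Let $g$ be smooth with compact support. Gaussian integration by parts in each $\varepsilon_j$ gives $\E[T^\circ g(T^\circ)]=\sum_j\E[X_j\,\partial_{\varepsilon_j}\{V^{-1/2}g(T^\circ)\}]$. Carrying out the differentiation,
\[
\E[T^\circ g(T^\circ)-g'(T^\circ)]=-\E[g(T^\circ)I_1]+\E[g'(T^\circ)(I_2-T^\circ I_1)].
\]
Choose $0\le g\le1$, equal to one on $[-M,M]$, with $|g'|\le1/M$. The right side is at most $-c\sigma+C\sigma/M$. For a large absolute $M$, the fixed function $f(z)=zg(z)-g'(z)$ therefore satisfies $\E f(T^\circ)\le-c\sigma/2$, whereas $\E f(\zeta)=0$.

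Unless $|\hat\theta|=1$, which has probability $O(1/N)$,
\[
T_{\tau,N}=T^\circ\Big\{V^{-1}\sum X_t^2(\varepsilon_t-\hat\theta X_t)^2\Big\}^{-1/2}.
\]
The term in braces is within $O(N^{-1/2})$ of one in $L_2$. Thus $|\E f(T_{\tau,N})|\ge c\sigma-CN^{-1/2}$. Since $f$ has bounded variation, a bound of the same form holds for the Kolmogorov distance. Here we may take $y_t=C(1+\varepsilon_t^4)$, and Chebyshev's inequality gives $\PP(\G^c)=O(1/N)$ for large $A$. As a multiple of $f$ is a test function, the bound also holds for $\E[\one_\G\rho_\tau(T_{\tau,N})]$.

It remains to arrange (\ref{eq:weights}). For (i), take $\sigma=L^{-1/2}$ and
\[
a_{tj}=\{L\max(t-j,N_0)\}^{-1/2}\,\one\{1\le t-j\le N_1\}.
\]
The squares sum to at most one. Within a window with $N_0\le N\le N_1$, we have $\sigma N^{-1/2}\le a_{tj}\le\sigma(t-j)^{-1/2}$, which gives (\ref{eq:weights}).

For (ii), take $\sigma=1$ and $a_{tj}=k^{-1/2}\one\{1\le t-j\le k\}$, where $k=n-t+1$. In the window $(n-N,N)$ we have $A_t\le\sqrt k$, with equality when $k\le N/2$. This again gives (\ref{eq:weights}).
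\end{proof}

\subsection{Proofs of results in Section \ref{sec:app}}

Call a family of events indexed by windows \emph{negligible} if their probabilities are at most $C/N^2$ for all $N\in\mathcal N$ and all large $n$. The share of dates at which such events occur, maximised over $N\in\mathcal N$, has mean at most $C\sum_{N\ge N_0}N^{-2}\to0$.

Let $\tilde\G(A,\eta)$ be defined like $\G(A,\eta)$, but with $s_ts_t'$ and $\ell_t(\theta(u))-\ell_t(\theta)$ replaced by their conditional expectations given $\F_{t-1}$.

\begin{lemma}\label{lem:cond}
Under Assumption \ref{a:2}, the events $\tilde\G(A,\eta)\setminus\G(2A,2\eta)$ are negligible.
\end{lemma}

\begin{proof}
On $\{\bar y\le A\}$, the left side of (\ref{eq:ident}) and its conditional version have bounded Lipschitz constants in $\theta$. It therefore suffices to control their difference on a fixed finite net, together with the difference between $\bar\Omega$ and its conditional version.

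Each of these is an average of martingale differences. Starting from time $\tau-N$, stop them predictably before the sum of $\E[G_t^4|\F_{t-1}]$ exceeds $AN$. This changes nothing on $\{\bar y\le A\}$. For the objective function, Burkholder's inequality then bounds the fourth moment of the average by $C/N^2$, and Markov's inequality applies.

For $\bar\Omega$ we need only a lower bound. Replace $s_ts_t'$ by the smaller matrix $s_ts_t'\one\{\|s_t\|\le M\}$. On $\{\bar y\le A\}$, this lowers the conditional version by at most $A/M^2$, which is below $1/(4A)$ for large $M$. The resulting martingale differences are bounded, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
The envelopes follow by differentiating $\ell_t$, and in each case the score is a predictable vector times $Y_t-\E[Y_t|\F_{t-1}]$. We also have
\begin{equation}\label{eq:J}
\E[\ell_t(\theta_t)-\ell_t(\theta)|\F_{t-1}]\ge c\frac{\{(\theta-\theta_t)'X_t\}^2}{\chi_t},\qquad
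\E[s_ts_t'|\F_{t-1}]\ge c\frac{X_tX_t'}{\chi_t}.
\end{equation}
The second bound is immediate in all cases, as is the first in Example \ref{ex:1}. In Example \ref{ex:2}, the first expectation is $x-1-\log x$, where $x=\theta_t'X_t/\theta'X_t$ lies in a compact subset of $(0,\infty)$. In Example \ref{ex:3}, it is the Kullback--Leibler divergence between Poisson laws with means $\lambda$ and $\tilde\lambda$. This is at least $(\lambda-\tilde\lambda)^2/\{2\max(\lambda,\tilde\lambda)\}$, and also at least $\min(\lambda,\tilde\lambda)\log^2(\lambda/\tilde\lambda)/2$.

On $\{\bar y\le B\}$, replacing $\theta_t$ by $\theta(u)$ in the preceding average of the first bound in (\ref{eq:J}) costs $O(b)$. Hence, for some $A$ depending on $B$, we have $O_{\tau,N}\subset\tilde\G(A,\eta)$ for every fixed $\eta$ and all large $n$. By Lemma \ref{lem:cond}, the events $O_{\tau,N}\setminus\G(2A,\eta_{2A})$ are negligible. Apply Theorem \ref{thm:select} to $O_{\tau,N}\cap\G(2A,\eta_{2A})$.
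\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:long}]
We may assume that $c_j\ge1$ for $j\le q$. Put $M_t=1+\sum_{j<t}c_j\|W_{t-j}\|$. Assumption \ref{a:3} is clear. Assumption \ref{a:2} holds with
\[
G_t=C(1+Y_t)M_t^3,\qquad y_t=C(Y_t^4+M_t^4)M_t^{12},
\]
and $\sup_{n,t}\E y_t<\infty$ by Minkowski's inequality.

For Assumption \ref{a:4}, let $e_t=W_t-\E[W_t|\F_{t-1}]$ and ignore the $q$ dates with $\tau<N+q$. An overline denotes the preceding average over $t$. Consider the event that $\bar y\le B$ and $\overline{\|e_{t-j}\|^4}\le B$ for all $j\le q$. Simultaneously for all $N$, it fails at a share of dates not exceeding $(nB)^{-1}\sum_t(y_t+q\|e_t\|^4)$, which has mean $O(1/B)$. We work on this event and let constants depend on $B$.

Let $\psi_t$ be either $\lambda_t(\theta(u)+z)-\lambda_t(\theta(u))$ with $\theta(u)+z\in\Theta$, or $z'\nabla\lambda_t(\theta(u))$ with $\|z\|=1$. Write $z=(z_\omega,z_\phi')'$. In both cases, by (i) and (ii),
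\[
\psi_t=z_\omega+\sum_ja_j'W_{t-j},\qquad\|a_j\|\le c_j\|z_\phi\|,\qquad\sum_{j\le q}\|a_j\|\ge c\|z_\phi\| .
\]
Put $\nu^2=\overline{\psi_t^2/M_t}$. For $j\le q$,
\[
\overline{e_{t-j}\psi_t}=\sum_{i<j}\overline{e_{t-j}W_{t-i}'}\,a_i+\overline{e_{t-j}e_{t-j}'}\,a_j+\overline{e_{t-j}\psi_t^{(j)}},
\]
where $\psi_t^{(j)}$ is $\F_{t-j-1}$-measurable. The left side has norm at most $C\nu$, by the Cauchy--Schwarz inequality, and the matrices in the sum over $i$ are bounded.

Fix $\epsilon>0$. By (iii) and Burkholder's inequality, outside negligible events the last term has norm at most $\epsilon$ and $\overline{e_{t-j}e_{t-j}'}\ge cI/2$. Therefore
\[
\|a_j\|\le C\Big(\nu+\epsilon+\sum_{i<j}\|a_i\|\Big),\qquad j\le q .
\]
Induction on $j$ gives $\|z_\phi\|\le C(\nu+\epsilon)$. Averaging the formula for $\psi_t$ gives $|z_\omega|\le C(\nu+\|z_\phi\|)$. Thus $\nu^2\ge c\|z\|^2-C\epsilon^2$. Both sides are Lipschitz in $z$. Using a finite $\epsilon$-net, we obtain $\nu^2\ge c\|z\|^2-C\epsilon$ for all $z$ at once, outside negligible events.

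Finally, $\lambda_t\le CM_t$ on $\Theta$, so
\[
\E[\ell_t(\theta_t)-\ell_t(\theta)|\F_{t-1}]\ge c\frac{\{\lambda_t(\theta)-\lambda_t(\theta_t)\}^2}{M_t},\qquad
\E[(z's_t)^2|\F_{t-1}]\ge c\frac{\{z'\nabla\lambda_t(\theta_t)\}^2}{M_t}.
\]
Replacing $\theta_t$ by $\theta(u)$ changes the averages by $O(b)$. For any $\eta>0$, a small enough $\epsilon$ therefore shows that $\tilde\G(A,\eta)$ holds outside negligible events, with $A$ depending only on $B$. Lemma \ref{lem:cond} and a large choice of $B$ give Assumption \ref{a:4}.
\end{proof}

\end{document}
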